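\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\tT}{\mathrm{T}}
\newcommand{\sgn}{\mathbb{S}_{\pm}}
\newcommand{\xmin}{|x^*|_{\min}}
\newcommand{\one}{\mathbf{1}}

\title{A Short Proof of Signed Support Consistency\\ for the Exclusive Group Lasso}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Signed support recovery by least squares with an exclusive group sparsity
penalty is revisited, in the regime where the numbers of covariates and of
groups may grow with the sample size. A short proof is given of the consistency
theorem of Gregoratti, Mestre and Buelga. An arbitrary minimizer is projected
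onto the true model, and the projection is shown to lower the objective unless
it leaves the minimizer unchanged. No restricted problem, dual certificate or
description of the subdifferential is needed. The theorem as printed turns out
to be false, because two conditions on the regularization parameter are missing.
It is proved here with these conditions supplied, with the original probability
bound and with fewer assumptions on the signal. Counterexamples show that
neither condition can be removed, or relaxed by more than a constant factor.
\end{abstract}

\section{Introduction}

A basic question about any sparse regression method is whether it finds the
nonzero coefficients and their signs. For the Lasso, the answer is governed by
an incoherence condition, which prevents inactive covariates from being
represented too cheaply by active ones \citep{Zhao06,Wainwright09}.

In some applications the covariates come in groups, and a few members of every
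group are expected to matter. The exclusive Lasso of \citet{Zhou10}, studied for
regression by \citet{Campbell17}, encourages this pattern by combining $\ell_1$
norms inside the groups with an $\ell_2$ norm across them. The main theorem of
\citet[Section~6]{Gregoratti21} asserts that this penalty recovers the signed
support with probability at least $1-\exp(-n^\eta)$, even when the number of
groups diverges. Their argument describes the subdifferential of the norm,
solves a problem restricted to the true support and completes its solution to a
primal--dual pair. It then controls the dual constraints by a perturbation
estimate, and appeals to \citet{Wainwright09} to exclude other solutions.

The purpose of this paper is to replace that construction with one comparison of
objective values. Given any minimizer $\hat x$, we project its fitted vector
onto the span of the active columns and call $z$ the resulting coefficients.
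Optimality of $\hat x$ forces $z$ to be close to the true parameter in every
entry. Incoherence then makes $z$ strictly better than $\hat x$, unless
$\hat x=z$.

The statement needs a correction, so we do not prove it verbatim. Its hypotheses
allow the regularization parameter to be too small to suppress the noise, and
also to be so large that shrinkage uses up the incoherence margin. We give a
counterexample of each kind and add one condition against each. Both conditions
follow from the original hypotheses when the columns are normalized, the
dimension is polynomial in $n$ and the margin has the largest possible order. On
the other hand, we do not need an upper bound on the coefficients or a support
that is balanced among the groups.

Section~\ref{sec:formulation} fixes the notation and reviews related arguments,
and Section~\ref{sec:properties} records two elementary inequalities.
Section~\ref{sec:consistency} states the theorem, Section~\ref{sec:counter}
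presents the counterexamples and Section~\ref{sec:conclusions} concludes. The
proof of the theorem is in Appendix~\ref{app:main}. The counterexamples, on
which it does not depend, are verified in Appendix~\ref{app:counter}.

\section{Problem formulation}\label{sec:formulation}

Let $\cG$ be a partition of $[p]=\{1,\dots,p\}$, and let $G_j$ be the group that
contains $j$. The exclusive group sparsity norm and, for $x\neq0$, the
\emph{weight} of a group are
\[
\Omega(x)=\Bigl(\sum_{G\in\cG}\|x_G\|_1^2\Bigr)^{1/2},
\qquad
\omega_G(x)=\frac{\|x_G\|_1}{\Omega(x)} .
\]
We observe $y=Ax^*+w$, where $A\in\R^{n\times p}$ is deterministic with columns
$a_j$, the parameter $x^*$ has nonempty support $\cJ$, and $w$ is noise. For
$\lambda_n>0$, the estimator $\hat x$ is any minimizer of the continuous and
coercive function
\begin{equation}\label{eq:problem}
F(x)=L(x)+\lambda_n\Omega(x),\qquad L(x)=\frac1{2n}\|y-Ax\|_2^2 .
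\end{equation}
All of $p$, $\cG$, $A$ and $x^*$ may depend on $n$. The signed support
$\sgn(x)\in\{-1,0,1\}^p$ is the vector of signs of $x$.

The submatrix $A_\cJ$ of active columns will have full column rank. We write $V$
for its column space and $B=(n^{-1}A_\cJ^\tT A_\cJ)^{-1}$. For $i\in\cJ$, let
$\beta_i$ be the $i$th column of $B$. For $j\notin\cJ$, let
$c_j=(A_\cJ^\tT A_\cJ)^{-1}A_\cJ^\tT a_j$. Both are regarded as vectors of
$\R^p$ that vanish outside $\cJ$, so that $Ac_j$ is the orthogonal projection of
$a_j$ onto $V$. Finally, put
\[
d_i=A\beta_i\in V\quad(i\in\cJ),
\qquad
d_j=a_j-Ac_j\in V^\perp\quad(j\notin\cJ).
\]
By the definition of $B$,
\begin{equation}\label{eq:coord}
n^{-1}d_i^\tT Ax=x_i
\qquad\text{for all $i\in\cJ$ and all $x$ supported in $\cJ$.}
\end{equation}

\subsection{Other approaches to support recovery}

The primal--dual witness method used by \citet{Gregoratti21} is due to
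\citet{Wainwright09}. We keep the noise variables that appear in both papers,
together with the usual tail bound for them, and replace the deterministic part.

The idea of comparing a competitor with its projection comes from
\citet{Tropp04}. He proved exact recovery for noiseless basis pursuit by
observing that, under incoherence, this projection decreases the $\ell_1$ norm.
\citet[Lemma~6]{Tropp06} treats the penalized problem by perturbing a restricted
minimizer. Also close in spirit is the treatment of the Lasso by
\citet[Lemma~6.2]{vandeGeer09}, who exclude false positives directly from the
optimality conditions of a minimizer. In all these arguments each coordinate has
a fixed price in the penalty. Under $\Omega$, the price of an inactive
coordinate is the weight of its group, which depends on the point. The
observation made here is that it suffices to know the weights at the projected
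point, and that this point can be located before anything is known about the
support of $\hat x$.

Two other results are related but do not contain the theorem. \citet{Vaiter14}
prove model consistency for general partly smooth penalties, with $p$ and $x^*$
fixed. \citet[Theorem~4.4]{Chew26} deduce signed support recovery for exclusive
penalties from an estimation bound, but only after the estimate has been
thresholded. We know of no treatment of the present statement other than the
original one.

\section{Norm properties}\label{sec:properties}

Apart from the fact that $\Omega$ is a norm, only the following is used.

\begin{lemma}\label{lem:norm}
\begin{enumerate}
\item[(a)] If $z\neq0$ and $v$ have disjoint supports, then
$\Omega(z+v)\ge\Omega(z)+\sum_j\omega_{G_j}(z)\,|v_j|$.
\item[(b)] If $x\neq0$, $0\le\delta<1$ and $|z_i-x_i|\le\delta|x_i|$ for all
$i$, then $\sgn(z)=\sgn(x)$ and $\omega_G(z)\ge(1-2\delta)\,\omega_G(x)$ for all
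$G\in\cG$.
\end{enumerate}
\end{lemma}

\begin{proof}
Since $\sum_G\omega_G(z)^2=1$, the Cauchy--Schwarz inequality gives
$\Omega(z+v)\ge\sum_G\omega_G(z)(\|z_G\|_1+\|v_G\|_1)$, which is (a). In (b),
each $z_i$ equals $x_i$ times a factor in $[1-\delta,1+\delta]$. Hence the signs
agree, $\|z_G\|_1\ge(1-\delta)\|x_G\|_1$ and $\Omega(z)\le(1+\delta)\Omega(x)$.
It remains to note that $(1-\delta)/(1+\delta)\ge1-2\delta$.
\end{proof}

\section{Support consistency}\label{sec:consistency}

We first list the assumptions of \citet{Gregoratti21}. They write (A2) and (A4)
with operator norms from the dual of $\Omega$, restricted to $\cJ$, into
$\ell_\infty$. Such an operator norm is the largest value of $\Omega$ on a row
of the matrix, which gives the form below. The constants are positive and do not
depend on $n$, and a maximum over the empty set is zero.

\begin{description}
\item[(A1)] The entries of $w$ are independent, identically distributed, centered
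and subgaussian: $\mathbb{E}\,e^{tw_k}\le e^{\sigma^2t^2/2}$ for all
$t\in\R$.\footnote{The original calls $\sigma^2$ the variance but uses it as the
subgaussian parameter. Every centered subgaussian law has such a parameter, and
its value only affects the constant in (A5). The two notions coincide in our
counterexamples.}

\item[(A2)] The eigenvalues of $n^{-1}A_\cJ^\tT A_\cJ$ are at least $C_{\min}$,
and $\Omega(\beta_i)\le C_\infty$ for all $i\in\cJ$.

\item[(A3)] (i) $|x_i^*|\ge\xmin$ for all $i\in\cJ$. (ii) Both $\|x^*\|_\infty$
and $\max_G|G\cap\cJ|/\min_G|G\cap\cJ|$ stay bounded as $n\to\infty$.

\item[(A4)] There are margins $\gamma_n\in(0,1)$ such that
\[
\omega_G(x^*)-\max_{j\in G\setminus\cJ}\Omega(c_j)>\gamma_n
\qquad\text{for all }G\in\cG .
\]
\end{description}

The original theorem claims recovery with probability at least $1-\exp(-n^\eta)$
for all large $n$, provided that (A1)--(A4) hold, $(\log p)/n\to0$ and, for some
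$\eta>0$,
\begin{equation}\label{eq:rate}
\lambda_n\to0,\qquad\lambda_n^2\gamma_n^2n^{1-\eta}\to\infty .
\end{equation}
To state the two missing conditions, let
\[
\kappa_n=\max_{j\notin\cJ}\frac{\|d_j\|_2}{\sqrt n}
\le\max_{j\notin\cJ}\frac{\|a_j\|_2}{\sqrt n},
\qquad
\rho_n=\max_{j\notin\cJ}\Omega(c_j).
\]

\begin{description}
\item[(A5)] The margin dominates the noise:
$\displaystyle\limsup_{n\to\infty}
\frac{8\sigma^2\kappa_n^2\,(n^\eta+\log p)}{n\lambda_n^2\gamma_n^2}<1$.

\item[(A6)] The margin dominates the shrinkage:
$\displaystyle\limsup_{n\to\infty}
\frac{4C_\infty\lambda_n\rho_n}{\xmin\,\gamma_n}<1$.
\end{description}

\begin{theorem}\label{thm:main}
Assume (A1), (A2), (A3)(i), (A4) and \eqref{eq:rate}, together with (A5) and
(A6). Then, for all sufficiently large $n$,
\[
\Pr\bigl(\text{$F$ has a unique minimizer $\hat x$, and }
\sgn(\hat x)=\sgn(x^*)\bigr)\ge1-\exp(-n^\eta).
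\]
If $\cG$ consists of a single group, (A6) may be omitted.
\end{theorem}

\begin{proof}
The argument is given in Appendix~\ref{app:main}.
\end{proof}

We now examine what the added conditions require in typical cases. Suppose that
the inactive columns satisfy $\|a_j\|_2\le\sqrt n$, as in \citet{Wainwright09}.
By \eqref{eq:rate}, condition (A5) is then automatic when $\log p=O(n^\eta)$,
and in particular when $p$ is polynomial in $n$. More generally, it holds when
$\log p\le n\lambda_n^2\gamma_n^2/(9\sigma^2)$.

As for (A6), note that $\rho_n<\max_G\omega_G(x^*)\le1$. With a fixed margin,
(A6) therefore follows from $\lambda_n\to0$. When the number of groups grows and
all of (A3) holds, every weight $\omega_G(x^*)$ is of order $|\cG|^{-1/2}$, so
(A6) holds as soon as $\lambda_n=o(\gamma_n\sqrt{|\cG|})$. This is again
automatic if $\gamma_n$ is of order $|\cG|^{-1/2}$, the largest order that (A4)
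permits. Thus (A6) is a restriction only when the margin becomes a vanishing
fraction of the weights.

\section{Counterexamples}\label{sec:counter}

The two results of this section are proved in Appendix~\ref{app:counter}. The
first concerns (A5) and reflects a familiar limitation of the ordinary Lasso.

\begin{proposition}[Noise]\label{prop:noise}
Let $1\le k<n$ be an integer and let $\kappa>0$. There is a model with one
group, $p=2^k+1$, $\kappa_n=\kappa$ and $\rho_n=0$ that satisfies (A1)--(A4)
with absolute constants, $\sigma=1$ and $\gamma_n=1/2$, and in which recovery
fails with probability one whenever $\kappa^2k>n\lambda_n^2$.
\end{proposition}

Take $\lambda_n=n^{-1/4}$ and $\eta=1/4$. With $\kappa=1$ and
$k=\lfloor\sqrt n\rfloor+1$, all the original hypotheses hold, and so does (A6).
Recovery nevertheless fails, while the quotient in (A5) tends to $32\log2<23$.
Hence the bound $1$ in (A5) cannot be raised to $23$. The choice
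$\kappa=n^{1/4}$, $k=\lceil\log_2n\rceil$ shows that the column lengths must be
controlled even when $p=O(n)$. Both requirements are implicit in the original
proof, which imports a tail bound for normalized columns and ends with the
exponent $-n\lambda_n^2\gamma_n^2/(8\sigma^2)+\log(p-|\cJ|)$.

The second obstruction has no counterpart for the Lasso. Shrinkage changes the
group weights, and it can lower one of them by more than the margin.

\begin{proposition}[Shrinkage]\label{prop:shrink}
Let $m=m_n$ be integers with $2\le m<n$, and let $0<\gamma_n<1/(2\sqrt m)$.
There are models with $m$ groups, $p=n$, standard Gaussian noise, columns of
length at most $\sqrt n$ and $\rho_n=m^{-1/2}-2\gamma_n$ that satisfy
(A1)--(A4) with $C_{\min}=1/5$, $C_\infty=5$ and $\xmin=1$, and that have the
following properties.
\begin{enumerate}
\item[(a)] If $\lambda_n\rho_n\ge8\gamma_n$, then with probability at least
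$1/4-o(1)$ no minimizer has the signed support of $x^*$.
\item[(b)] If $nm\gamma_n^4\to0$, then with probability at least $1/4-o(1)$ no
minimizer has the signed support of $x^*$ for any positive value of the
regularization parameter.
\end{enumerate}
\end{proposition}

In (a), take $\gamma_n=n^{-1/8}$, any $2\le m\le n^{1/8}$,
$\lambda_n=8\gamma_n/\rho_n$ and $\eta=1/4$. For large $n$ all the original
hypotheses hold, and so does (A5), while the quotient in (A6) equals $160$. Thus
(A6) is sharp up to a constant, for a fixed and for a growing number of groups.
In (b), take $m=2$ and $\gamma_n=n^{-1/3}$. The original hypotheses and (A5)
hold with $\lambda_n=n^{-1/12}$ and $\eta=1/12$, yet no tuning rule is
consistent, not even one that depends on the data.

The corresponding gap in \citet[Appendix~C.2]{Gregoratti21} is the choice
$\upsilon>4/5$ for the tolerated relative estimation error. The estimate that
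precedes this choice requires an upper bound on $\upsilon$, of order
$\gamma_n\sqrt{|\cG|}$. Their tail bound also requires
$\lambda_nC_\infty<\upsilon\xmin$. Once repaired, their argument therefore needs
$\lambda_n$ to be below a small multiple of $\gamma_n\sqrt{|\cG|}$, which
implies (A6) up to the value of the constant.

\section{Conclusions}\label{sec:conclusions}

Signed support consistency of the exclusive group Lasso follows from comparing a
minimizer with its projection onto the true model. The comparison uses two
elementary inequalities for the norm and one event for the noise. It also shows
that the incoherence margin has to absorb both the noise and the change in the
group weights. These are the two conditions missing from the original statement,
and each is needed up to a constant factor.

\appendix

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

We drop the index $n$ and set
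\[
\xi_j=\frac{d_j^\tT w}{n}\quad(j\in[p]),
\qquad
\Theta=\Bigl\{\|\xi\|_\infty\le\frac{\lambda\gamma}{2}\Bigr\},
\qquad
\delta=\frac{\lambda(C_\infty+\gamma/2)}{\xmin}.
\]
Since $\rho+\gamma\le1$ by (A4), we have
$4\delta(\rho+\gamma)/\gamma=4C_\infty\lambda\rho/(\xmin\gamma)+O(\lambda)$. By
(A6) and $\lambda\to0$, it follows that for all large $n$
\begin{equation}\label{eq:delta}
2\delta(\rho+\gamma)\le\gamma/2,\qquad\text{and in particular}\qquad\delta\le1/4 .
\end{equation}

\subsection{Recovery on the event $\Theta$}

Suppose that $\Theta$ occurs, and let $\hat x$ be any minimizer of $F$. Let $v$
agree with $\hat x$ outside $\cJ$ and vanish on $\cJ$, and define
\[
z=\hat x-v+\sum_{j\notin\cJ}v_jc_j,
\qquad
r=\sum_{j\notin\cJ}v_jd_j\in V^\perp .
\]
Then $z$ is supported in $\cJ$ and $A\hat x=Az+r$, so that
\begin{equation}\label{eq:residual}
A\hat x-y=A(z-x^*)+r-w .
\end{equation}

\paragraph{The projection is close to $x^*$.}
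Let $i\in\cJ$. Optimality of $\hat x$ and the triangle inequality give
$L(\hat x+t\beta_i)-L(\hat x)\ge-\lambda|t|\,\Omega(\beta_i)$ for all real $t$.
Letting $t\to0$ from both sides, we get
$|\beta_i^\tT\nabla L(\hat x)|\le\lambda C_\infty$. By \eqref{eq:residual},
\eqref{eq:coord} and $d_i\perp r$,
\[
\beta_i^\tT\nabla L(\hat x)=n^{-1}d_i^\tT(A\hat x-y)=z_i-x_i^*-\xi_i .
\]
Hence $|z_i-x_i^*|\le\lambda C_\infty+\lambda\gamma/2\le\delta|x_i^*|$. Outside
$\cJ$ both $z$ and $x^*$ vanish, so Lemma~\ref{lem:norm}(b) applies. It gives
$\sgn(z)=\sgn(x^*)$ and, with (A4) and \eqref{eq:delta},
\begin{equation}\label{eq:margin}
\omega_{G_j}(z)>(1-2\delta)\bigl(\Omega(c_j)+\gamma\bigr)
\ge\Omega(c_j)+\gamma/2\qquad(j\notin\cJ).
\end{equation}
With a single group, \eqref{eq:delta} is not needed: $\delta<1$ for large $n$,
and $\omega_{G_j}(z)=1>\Omega(c_j)+\gamma$ by (A4).

\paragraph{The minimizer equals its projection.}
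By \eqref{eq:residual} and $r\perp V$, the loss satisfies
\[
L(\hat x)-L(z)=\frac{\|r\|_2^2}{2n}-\sum_{j\notin\cJ}\xi_jv_j
\ge-\frac{\lambda\gamma}{2}\sum_{j\notin\cJ}|v_j| .
\]
By the triangle inequality and Lemma~\ref{lem:norm}(a), the penalty satisfies
\[
\Omega(\hat x)+\sum_{j\notin\cJ}\Omega(c_j)|v_j|
\ge\Omega(z+v)
\ge\Omega(z)+\sum_{j\notin\cJ}\omega_{G_j}(z)|v_j| .
\]
Combining the two,
\[
0\ge F(\hat x)-F(z)\ge\lambda\sum_{j\notin\cJ}
\Bigl(\omega_{G_j}(z)-\Omega(c_j)-\frac\gamma2\Bigr)|v_j| .
\]
Every coefficient in this sum is positive by \eqref{eq:margin}. Therefore $v=0$,
so $\hat x=z$ and $\sgn(\hat x)=\sgn(x^*)$. In particular, all minimizers are
supported in $\cJ$. On such vectors $F$ is strictly convex by (A2), so the
minimizer is unique.

\subsection{Probability of the event $\Theta$}

Taking $x=\beta_i$ in \eqref{eq:coord} gives
$\|d_i\|_2^2=nB_{ii}\le n/C_{\min}$ for $i\in\cJ$, while
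$\|d_j\|_2^2\le n\kappa^2$ for $j\notin\cJ$. Under (A1), the Chernoff bound reads
$\Pr(|d^\tT w|>s)\le2\exp\{-s^2/(2\sigma^2\|d\|_2^2)\}$ for fixed $d\ne0$ and
$s>0$. Put $T=n\lambda^2\gamma^2/(8\sigma^2)$. Since $|\cJ|\le n$ by (A2), a
union bound yields
\[
1-\Pr(\Theta)\le2n\,e^{-C_{\min}T}+2p\,e^{-T/\kappa^2},
\]
where the last term is absent if $\kappa=0$. The first term is
$o(e^{-n^\eta})$, because $T/n^\eta\to\infty$ by \eqref{eq:rate}. By (A5), there
is $\theta>0$ such that $T/\kappa^2\ge(1+\theta)(n^\eta+\log p)$ for large $n$,
so the second term is at most $2e^{-(1+\theta)n^\eta}$. The sum is thus
eventually below $e^{-n^\eta}$. \qed

\section{Counterexamples: Proofs}\label{app:counter}

Below, $e_j$ denotes a canonical basis vector of the appropriate dimension, and
the index $n$ is again dropped.

\subsection{Proof of Proposition~\ref{prop:noise}}

With one group, $\Omega=\|\cdot\|_1$. Let $x^*=e_1$ and $a_1=\sqrt n\,e_1$, and
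let the other $2^k$ columns be the vectors
\[
\kappa\sqrt{n/k}\,(0,\varepsilon_1,\dots,\varepsilon_k,0,\dots,0)^\tT,
\qquad\varepsilon\in\{-1,1\}^k .
\]
Let the noise consist of independent uniform signs. Then $B=1$, every $c_j$
vanishes and the only weight is $1$, so the assumptions hold as claimed.

Whatever the noise, some column $a_j$ has $\varepsilon=(w_2,\dots,w_{k+1})$. At
any point supported in $\{1\}$, the right derivative of $F$ along $e_j$ equals
$\lambda-a_j^\tT w/n=\lambda-\kappa\sqrt{k/n}$. This is negative when
$\kappa^2k>n\lambda^2$, so no such point is a minimizer. \qed

\subsection{Proof of Proposition~\ref{prop:shrink}}

Let $\cJ=[m]$ and $x^*_\cJ=\one$, the all-ones vector of $\R^m$. Put the indices
$1,\dots,m$ in different groups, put $m+1$ in the group of $1$, and distribute
the other indices arbitrarily among these groups. On vectors supported in $\cJ$,
the norm $\Omega$ is then Euclidean, and every weight of $x^*$ is $m^{-1/2}$.
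With $h=e_1+\one/\sqrt m$ and $\rho=m^{-1/2}-2\gamma$, define
\[
B=I_m+hh^\tT,\qquad
A_\cJ=\sqrt n\begin{bmatrix}B^{-1/2}\\0\end{bmatrix},\qquad
a_{m+1}=\frac{\rho}{\sqrt m}A_\cJ\one+\sqrt{\frac n2}\,e_{m+1},
\]
and $a_j=\sqrt n\,e_j$ for $j>m+1$. The eigenvalues of $B$ lie in
$[1,3+\sqrt2]$, which gives (A2). Since also $\rho^2\le1/2$, all columns have
length at most $\sqrt n$. Moreover, $\Omega(c_{m+1})=\rho$ and the other $c_j$
vanish, which gives (A4). Assumptions (A1) and (A3) are clear.

As in Appendix~\ref{app:main}, let $\xi_\cJ=n^{-1}BA_\cJ^\tT w$. This vector has
law $N(0,B/n)$ and is independent of $w_{m+1}$. Denote by a bar the average of
the $m$ entries of a vector. By symmetry and Markov's inequality, the event
\[
\mathcal{E}=\bigl\{\xi_1\le\bar\xi_\cJ,\ \|\xi_\cJ\|_2^2\le m\bigr\}
\]
has probability at least $1/2-5/n$.

Suppose that $\mathcal{E}$ occurs and that, for some $\lambda>0$, a minimizer
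$\hat x$ has the signed support of $x^*$. Write $\hat x_\cJ=Ru$, where $R>0$ and
$u$ is a Euclidean unit vector with positive entries. The derivatives of $F$ in
the active coordinates vanish, and its right derivative in coordinate $m+1$ is
nonnegative. That is,
\[
n^{-1}A_\cJ^\tT(y-A\hat x)=\lambda u,
\qquad
n^{-1}a_{m+1}^\tT(y-A\hat x)\le\lambda u_1 .
\]
Multiplying the first relation by $B$, and also substituting it into the second,
we obtain
\begin{gather}
\one+\xi_\cJ=(R+\lambda)u+\lambda(h^\tT u)h,\label{eq:active}\\
\frac{w_{m+1}}{\sqrt{2n}}\le\lambda\bigl(u_1-(1-2\gamma\sqrt m)\,\bar u\bigr).
\label{eq:inactive}
\end{gather}
The inner product of \eqref{eq:active} with $u$ shows that
$R+\lambda\le\|\one+\xi_\cJ\|_2\le2\sqrt m$. Subtracting the first entry of
\eqref{eq:active} from the average of its entries, and using
$h^\tT u\ge\sqrt m\,\bar u$, we find
\[
(R+\lambda)(\bar u-u_1)
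=\bar\xi_\cJ-\xi_1+\lambda(h^\tT u)\Bigl(1-\frac1m\Bigr)
\ge\frac{\lambda\sqrt m\,\bar u}{2}.
\]
Hence $u_1\le(1-\lambda/4)\,\bar u$, and \eqref{eq:inactive} gives
\begin{equation}\label{eq:necessary}
\frac{w_{m+1}}{\sqrt{2n}}
\le\lambda\bar u\Bigl(2\gamma\sqrt m-\frac\lambda4\Bigr)
\le4\gamma^2\sqrt m .
\end{equation}
The last step maximizes the quadratic in $\lambda$ and uses
$0<\bar u\le m^{-1/2}$.

In case (a) we have $\lambda\ge8\gamma\sqrt m$, so \eqref{eq:necessary} forces
$w_{m+1}\le0$. Recovery therefore fails on $\mathcal{E}\cap\{w_{m+1}>0\}$. In
case (b), recovery fails for every $\lambda>0$ on
$\mathcal{E}\cap\{w_{m+1}>4\gamma^2\sqrt{2nm}\}$, and the threshold tends to
zero. By independence, each of these events has probability at least
$1/4-o(1)$. \qed

\end{document}
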